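# A Sharp Lower Bound for Forest Guided Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forest guided smoother of Verdinelli and Wasserman is a local linear smoother whose bandwidth matrix is computed from a random forest and multiplied by a free scalar. We ask how much accuracy this can cost, for a uniform design and a compactly supported kernel. We give a convex additive function with Lipschitz gradient, and a point, at which a CART forest stopped by an impurity threshold has squared error at most $n^{-2/(d+1)+o(1)}$ and an ordinary local linear smoother has risk $O(n^{-4/(d+4)})$. The guided smoother, with the best possible scalar, has risk $n^{-8/((d+1)(d+4))+o(1)}$, so the two exponents multiply. A matching upper bound shows that no forest with the same effective sample size gives a worse rate. Variants of the example give a polynomial loss in integrated risk, and zero limiting coverage for jackknife intervals with a fixed grid of small enough bandwidths. For fully grown trees and noiseless data with a jump, the smoother can be inconsistent at points where the forest converges.

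## 1 Introduction

Verdinelli and Wasserman (2021) summarize the weights of a random forest at $x$ by a bandwidth matrix $H_x$. They then replace the forest by a local linear smoother with bandwidth $hH_x$, where $h>0$ is free. This forest guided smoother, or FGS, is easy to interpret, and varying $h$ gives bias corrections and confidence intervals. In their examples it is about as accurate as the forest. They close by asking when such an approximation is possible.

In this paper we find the worst case for their construction. The design is uniform on a cube and the kernel has compact support. Suppose that the regression function has a Lipschitz gradient and that the forest averages over effectively $N$ observations at $x$. If $N$ exceeds a power of $\log n$, some $h$ gives risk $O(N^{-4/(d+4)})$. This guarantee looks weak, since the forest may have squared error close to $1/N$. Our main result is that it cannot be improved. It is attained on a simple additive function by greedy CART trees with an impurity threshold. In that example the FGS is polynomially slower than the forest, and also polynomially slower than a smoother that ignores the forest. This remains true when an oracle chooses $h$.

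**Related Work.** Bloniarz et al. (2016) and Friedberg et al. (2020) fit local linear regressions with the forest weights themselves. Our lower bounds do not apply to those methods. Friedberg et al. point out that CART spends splits on linear trends that a local linear fit would remove anyway. That observation is one ingredient of our example. Another is the observation of Lin and Jeon (2006) that forest neighborhoods are long in locally unimportant directions.

Lower bounds for trees are given by Tan, Agarwal and Yu (2021) and Cattaneo, Klusowski and Tian (2022). Bettinger, Portier and Saumard (2026) show that elongated cells can slow down local averaging. In those results the partition is at fault. In ours the elongated leaves serve the forest well, and the loss comes from replacing them by centered ellipsoids. We know of no earlier lower bound for the FGS.

Our analysis of the trees is closest to Xu, Cai and Tan (2026), who prove adaptive pointwise rates for CART with an impurity threshold. Our concentration lemma for split gains is a version of theirs, and our upper bounds for the forest are included only for comparison. The allocation of splits under feature subsampling is studied by Mei et al. (2026).

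**Paper Outline.** Section 2 defines the smoother and gives the upper bound. Section 3 gives the lower bounds, and Section 4 treats confidence intervals. We compare exponents in Section 5 and describe what is left open in Section 6. All proofs are collected in the appendix.

## 2 The Smoother and an Upper Bound

Fix $d\ge2$. Let $X$ be uniform on $[0,1]^d$ and let
$$Y=\mu(X)+\sigma\epsilon,$$
where $\epsilon$ is independent of $X$ and sub-Gaussian, with mean 0 and variance 1. We take $\sigma>0$ except in Section 3.4. There are two independent samples $D_1$ and $D_2$, each of size $n$.

The forest $\hat\mu_{RF}(x)=\sum_i w_i(x)Y_i$ is built from $D_1$. Its weights are nonnegative and sum to one. Define
$$H_x=\Big(\sum_i w_i(x)(X_i-x)(X_i-x)^T\Big)^{1/2},\qquad N(x)=\frac1{\sum_i w_i^2(x)}.$$
(Equation (1) of Verdinelli and Wasserman has a further factor $1/n$, which only rescales $h$. We drop it so that $H_x$ has the scale of the weights.) We call $N(x)$ the effective sample size. When the weights do not depend on the responses they average, $\sigma^2/N(x)$ is the conditional variance of the forest.

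Throughout we assume:

(A1) $K(u)=k(\|u\|)$, where $k$ is bounded, nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$.

For a positive definite matrix $G$, let $\sum_i\ell_i(x;G)Y_i$ be the local linear fit at $x$, computed from $D_2$ with kernel weights $K(G^{-1}(X_i-x))$. Its conditional risk is
$$R(x;G)=\Big(\sum_i\ell_i(x;G)\mu(X_i)-\mu(x)\Big)^2+\sigma^2\sum_i\ell_i^2(x;G).$$
If $G$ or the local design matrix is singular, we say that the fit does not exist and set $R=\infty$. The FGS $\hat\mu_h(x)$ is the fit with $G=hH_x$. We study
$$R^*(x)=\inf_{h>0}R(x;hH_x).$$
Thus $h$ may depend on $x$, the forest, the covariates in $D_2$ and the unknown $\mu$.

For $0<\beta\le2$, say that $\mu$ is $\beta$-smooth if there is a $C$ such that, for each $x$, some affine function $a_x$ satisfies $|\mu(y)-a_x(y)|\le C\|y-x\|^\beta$ for all $y$. For any $\beta>0$ write
$$\kappa=\frac{2\beta}{2\beta+d}.$$

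**Theorem 1.** *Let $\mu$ be $\beta$-smooth, with $0<\beta\le2$, and let the forest be arbitrary. There are constants $C_1,C_2$ such that, with probability tending to one,*
$$R^*(x)\le C_2\,N(x)^{-\kappa}$$
*for every $x$ with $N(x)^\kappa\ge C_1\log n$. On the same event, the unguided smoother with $G=n^{-1/(2\beta+d)}I$ has $R(x;G)\le C_2n^{-\kappa}$ for every $x$.*

The second claim is the classical rate. The first is the same rate with $n$ replaced by $N(x)$.

## 3 Lower Bounds

### 3.1 CART Forests

The gain of an axis-parallel cut is the decrease in the residual sum of squares that it produces. A tree predicts with the mean of its own sample in the leaf containing $x$. We use the following assumptions.

(A2) The forest averages $B$ trees. Each is grown on a random subsample of $D_1$ of size $n'$, drawn without replacement, where $n'/n$ is bounded away from zero.

(A3) At each node the features are put in a fresh random order. The best cut on the first $m$ features is made if its gain is at least $\lambda$. Otherwise the remaining features are tried one at a time, until the best cut on one of them has gain at least $\lambda$, and that cut is made. If there is none, the node is a leaf.

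(A4) $\lambda/\log n\to\infty$, $\lambda=n^{o(1)}$ and $B\le n$. Either $m=d$ or $B=n^{o(1)}$.

When $m=d$, (A3) is ordinary CART with the minimum impurity decrease rule. When $m<d$, trying the remaining features keeps a node from being closed just because useless features were drawn. The choice $\lambda=\log^2n$, $B=500$ satisfies (A4) for every $m$.

### 3.2 Pointwise Risk

Fix $1\le q\le d-1$ and $\beta>0$. Our example is
$$\mu(x)=x_1+\cdots+x_q+(x_d-\tfrac12)_+^\beta. \tag{1}$$
It is $\beta$-smooth if $\beta\le2$ and convex if $\beta\ge1$. Let $x_0=(\frac12,\dots,\frac12)$. We write $Z_n=n^{a+o_P(1)}$ if $\log Z_n/\log n\to a$ in probability.

**Theorem 2.** *Assume (A1)–(A4), and let $\mu$ be given by (1) with $0<\beta\le2$. Then*
$$N(x_0)=n^{\frac2{q+2}+o_P(1)},\qquad(\hat\mu_{RF}(x_0)-\mu(x_0))^2\le n^{-\frac2{q+2}+o_P(1)},$$
*and*
$$R^*(x_0)=n^{-\frac2{q+2}\cdot\frac{2\beta}{2\beta+d}+o_P(1)}.$$
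*If $m=d$, there is a $c>0$ such that $R^*(x_0)\ge cN(x_0)^{-\kappa}$ with probability tending to one. Hence the first bound of Theorem 1 is sharp up to a constant.*

Taking $\beta=2$ and $q=d-1$ gives the rates in the abstract.

Here is the reason for the loss. The leaves containing $x_0$ are thin in the $q$ linear directions. In direction $d$ they stretch across the flat half of the cube and stop just beyond $1/2$. An ellipsoid centered at $x_0$ with the same second moments reaches as far into the curved half as into the flat half. To control the bias we must shrink $h$, and this shrinks all $d$ axes. The bias is then of order $h^\beta$ and the variance is of order $1/(Nh^d)$.

**Remark:** A good bandwidth matrix does exist. By Lemma 2 in the appendix, $G=\mathrm{diag}(1,\dots,1,n^{-1/(2\beta+1)})$ has risk $O_P(n^{-2\beta/(2\beta+1)})$ at $x_0$. No multiple of $H_{x_0}$ comes close to this.

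### 3.3 Integrated Risk

The loss is not confined to one point. It is large enough to show in the integrated risk, even when $h$ is chosen separately at each $x$.

**Theorem 3.** *Assume (A1)–(A4) with $m=d$, and let $\mu$ be given by (1) with $1\le\beta\le2$. With probability tending to one,*
$$\int(\hat\mu_{RF}-\mu)^2\le n^{-\frac2{q+3}+o(1)},\qquad \int R^*(x)\,dx\ge n^{-\frac2{q+2}\cdot\frac{2\beta+1}{2\beta+d}-o(1)}.$$

For $\beta=2$ the second exponent is $10/((q+2)(d+4))$. This is always smaller than $4/(d+4)$. It is smaller than $2/(q+3)$ when $(q+2)(d-1)>5$. So for every $d\ge3$ and every $q$, the FGS is polynomially worse in integrated risk than both the forest and the unguided smoother.

### 3.4 Fully Grown Trees

Theorem 1 controls the FGS through $N(x)$ and not through the error of the forest. Without noise, a forest can be accurate even though its leaves hold only a few points. The FGS can then fail altogether. Let $\sigma=0$ and
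$$\mu(x)=x_1+\cdots+x_q+5q\,I(x_d>\tfrac12). \tag{2}$$

**Theorem 4.** *Assume (A1) and (A2), with any number of trees. Split each node at the best cut over all features, until nodes hold at most $k_0$ points, where $k_0\ge1$ is fixed. For model (2) there are $c,C>0$ and a nonempty open set $U\subset\{x_d<1/2\}$ such that, for each $x\in U$ and all large $n$:*

*(i) $\mathbb E(\hat\mu_{RF}(x)-\mu(x))^2\le Cn^{-2/q}$.*

*(ii) With probability at least $1/2$, the forest is such that every $h>0$ satisfies*
$$\mathbb P_{D_2}\big(\hat\mu_h(x)\text{ does not exist}\big)\ge\tfrac12\quad\text{or}\quad\mathbb P_{D_2}\big(\hat\mu_h(x)\text{ exists and }|\hat\mu_h(x)-\mu(x)|\ge c\big)\ge c.$$

Thus no choice of $h$ that is independent of $D_2$ makes the FGS consistent at $x$. Yet $\mu$ is linear near $x$. The unguided smoother with $h\to0$ and $nh^d\to\infty$ is exact there with probability tending to one.

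## 4 Confidence Intervals

Verdinelli and Wasserman correct the bias by the generalized jackknife, following Ruppert (1997). Fix $t\ge2$ and $0<\alpha_1<\cdots<\alpha_b\le1$, with $b>t+1$, and put $h_j=\alpha_jh$. Regress $\hat\mu_{h_j}(x_0)$ on $1,h_j^2,h_j^3,\dots,h_j^t$. The intercept is $\mu^\dagger=\sum_i\tilde\ell_iY_i$, and the interval is
$$C_n=\mu^\dagger\pm z\Big(\sum_i\tilde\ell_i^2\hat\sigma^2(X_i)\Big)^{1/2}$$
for a fixed $z>0$. If one of the fits does not exist, take $C_n=\mathbb R$.

We let $h\in(0,1]$ depend on $D_1$, the forest and the covariates in $D_2$. The restriction $h\le1$ keeps the kernels inside the cube.

**Theorem 5.** *Assume (A1)–(A4), and let $\mu$ be given by (1) with any non-integer $\beta>0$. Suppose that $\hat\sigma$ lies between two positive constants with probability tending to one.*

*(i) If $n^{-\gamma}\le h\le1$ for some $0\le\gamma<\dfrac{2}{(q+2)(2\beta+d)}$, then $\mathbb P(\mu(x_0)\in C_n)\to0$.*

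*(ii) For every choice of $h\in(0,1]$ and every $\xi>0$,*
$$\mathbb P\Big(\mu(x_0)\in C_n\ \text{ and }\ \mathrm{length}(C_n)\le n^{-\frac{\kappa}{q+2}-\xi}\Big)\to0.$$

Part (i) includes every fixed grid in $(0,1]$. Since $\beta$ can be large, no finite amount of smoothness rescues such a grid.

**Remark:** The central limit theorem of Verdinelli and Wasserman assumes that $H_x\to0$, which fails here. They remark that a bandwidth need not shrink in an irrelevant direction, because the gradient and Hessian vanish in that direction. Theorem 5 shows that this does not extend to a variable that is irrelevant on only part of the space. For $\beta>t+1$, all derivatives of $\mu$ in direction $d$ up to order $t+1$ vanish at $x_0$, and the coverage still tends to zero.

## 5 Examples

Table 1 shows the exponent $a$ in the rate $n^{-a}$ for model (1) with $\beta=2$ and $m=d$. Larger is better. The forest and the unguided smoother do at least as well as shown. The pointwise exponent of the FGS is exact, and its integrated exponent is at most the one shown.

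**Table 1.** Exponents from Theorems 1–3.

| $d$ | $q$ | Unguided | Forest at $x_0$ | FGS at $x_0$ | Forest, integrated | FGS, integrated |
|---|---|---|---|---|---|---|
| 3 | 2 | 0.571 | 0.500 | 0.286 | 0.400 | 0.357 |
| 5 | 1 | 0.444 | 0.667 | 0.296 | 0.500 | 0.370 |
| 5 | 4 | 0.444 | 0.333 | 0.148 | 0.286 | 0.185 |
| 10 | 1 | 0.286 | 0.667 | 0.190 | 0.500 | 0.238 |
| 10 | 9 | 0.286 | 0.182 | 0.052 | 0.167 | 0.065 |

The rows with $q=1$ show that irrelevant variables slow the FGS, although the forest ignores them. When $q=d-1$, the forest and the unguided smoother have exponents of order $1/d$, while the FGS has an exponent of order $1/d^2$.

## 6 Discussion

The matrix $H_x$ does not record on which side of $x$ the forest weights lie, and one scalar cannot shorten one axis without shortening the others. Together these can cost as much as Theorem 1 allows. A better guarantee needs further assumptions on $\mu$, a different forest, or a larger family of kernels.

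Several cases remain open. We have not treated fully grown trees with noise, bootstrap resampling, the Gaussian kernel, or jackknife grids that extend beyond $h=1$. We also do not claim that the integrated exponent in Theorem 3 is sharp.

## Appendix

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $x$, $h$ or $G$. We write $|A|$ for the volume of a set $A$ and $n_A$ for the number of sample points in it.

### A.1 Concentration

Let $\mathcal C$ be the class of intersections of the cube with an ellipsoid and at most $2d$ half-spaces, each open or closed. It contains all boxes and has finite VC dimension.

**Lemma 1.** *For each $a>0$ there is a $C$ such that, for $n\ge2$ and with probability at least $1-n^{-a}$, every $A\in\mathcal C$ satisfies*
$$\big|\sqrt{n_A}-\sqrt{n|A|}\big|\le C\sqrt{\log n},\qquad\Big|\sum_{X_i\in A}\epsilon_i\Big|\le C\sqrt{n_A\log n}.$$

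*Proof.* The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1) say that, with probability at least $1-2u$, all $A\in\mathcal C$ satisfy
$$\big|n_A-n|A|\big|\le2\sqrt{\max(n_A,n|A|)\,\log(4\,\mathbb S(2n)/u)}.$$
Here $\mathbb S$ is the shatter coefficient, which grows polynomially. This gives the first bound. For the second, condition on the covariates and apply the sub-Gaussian tail bound to each of the at most $\mathbb S(n)$ subsets. ∎

In particular, for $A\in\mathcal C$,
$$\big|n_A-n|A|\big|\le C\big(\sqrt{n|A|\log n}+\log n\big). \tag{3}$$
A bounded monotone function of a linear form is a constant plus a mixture of indicators of half-spaces. We use this to pass from (3) to sums of such functions.

### A.2 The Smoother

Fix $x$ in the cube and a positive definite $G$. Put
$$E=E(x,G)=\{y\in[0,1]^d:\|G^{-1}(y-x)\|\le1\},\qquad\nu=n|E|,\qquad K_G(y)=K(G^{-1}(y-x)).$$
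By John's theorem, there is a linear map $\Lambda$ such that $\Lambda(E-x)$ contains a unit ball and lies in a ball of radius $d$. Let $\phi(y)=(1,\Lambda(y-x))$, which is bounded on $E$ by a constant.

Let $g(y)=(y_d-\frac12)_+^\beta$. For $\beta=0$ this means $I(y_d>\frac12)$. Define
$$\Sigma=\frac1{|E|}\int_EK_G\,\phi\phi^T,\qquad\psi=\frac1{|E|}\int_EK_G\,\phi g,\qquad F(x,G)=e_1^T\Sigma^{-1}\psi.$$
Thus $F$ is the population local linear fit to $g$. We have $K_G\ge k(1/2)$ on $x+(E-x)/2$, and $\Lambda(E-x)/2$ contains a ball of radius $1/2$. Hence the eigenvalues of $\Sigma$ lie in $[c,C]$.

Define $\hat\Sigma$ and $\hat\psi$ by replacing $|E|^{-1}\int_E$ with $\nu^{-1}\sum_{i\in D_2}$. A linear change of the regressors does not alter the intercept, so
$$\ell_i=\nu^{-1}e_1^T\hat\Sigma^{-1}\phi(X_i)K_G(X_i),\qquad\sum_i\ell_ig(X_i)=e_1^T\hat\Sigma^{-1}\hat\psi. \tag{4}$$
The weights reproduce affine functions and vanish outside $E$. In particular they sum to one, so
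$$\sum_i\ell_i^2\ge1/n_E. \tag{5}$$

**Lemma 2.** *On the event of Lemma 1 for $D_2$, the following holds for all $x$ and $G$ with $\nu\ge C\log n$. The fit exists, $\sum|\ell_i|\le C$, $\sum\ell_i^2\le C/\nu$, and*
$$\Big|\sum_i\ell_ig(X_i)-F(x,G)\Big|\le C\sqrt{\frac{\log n}\nu}\,\sup_Eg.$$

*Proof.* The function $K_G$ is a mixture of indicators of concentric ellipsoids. Each integrand in $\Sigma$ and $\psi$ is $K_G$ times at most two bounded monotone functions of linear forms. So (3) gives
$$\|\hat\Sigma-\Sigma\|\le C\sqrt{\log n/\nu},\qquad\|\hat\psi-\psi\|\le C\sqrt{\log n/\nu}\,\sup_Eg,\qquad n_E\le2\nu.$$
Hence $\|\hat\Sigma^{-1}\|\le C$, and the claims follow from (4). ∎

The next lemma bounds the bias from below, even when the kernel extends beyond the cube. Let $W=\max_{y\in E}|y_d-x_d|$.

**Lemma 3.** *Let $\beta\ge0$. There is an $\eta\in(0,1/8]$ such that, if $\|x-x_0\|_\infty\le\eta$ and $0\le\frac12-x_d\le\eta W$, then*
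$$\sup_Eg\le W^\beta,\qquad F(x,G)\ge cW^\beta,\qquad|E\cap\{y_d>\tfrac12\}|\ge c|E|.$$

*Proof.* The first claim holds because $x_d\le1/2$. Let $S=E\cap(2x-E)$, which is convex and symmetric about $x$. With $\theta=(1-2\eta)/(1+2\eta)$ we have $S\supset x+\theta(E-x)$. Hence $|E\setminus S|\le C\eta|E|$.

Restricting the integrals in $\Sigma$ and $\psi$ to $S$ therefore changes $F$ by at most $C\eta W^\beta$, for small $\eta$. By symmetry the restricted $\Sigma$ is block diagonal, so
$$F\ge\frac{\int_SK_Gg}{\int_SK_G}-C\eta W^\beta.$$

Choose $y^*\in S$ with $y_d^*-x_d\ge\theta W$, and let
$$S'=x+\tfrac38(y^*-x)+\tfrac18(S-x)\subset x+\tfrac12(S-x).$$
Then $|S'|=8^{-d}|S|$. On $S'$ we have $K_G\ge k(1/2)$ and, for small $\eta$,
$$y_d-\tfrac12\ge\big(\tfrac38\theta-\tfrac18-\eta\big)W\ge W/10.$$
This proves the third claim. It also shows that the ratio of integrals is at least $cW^\beta$, with $c$ independent of $\eta$. Taking $\eta$ small gives the second claim. ∎

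The ellipsoid with matrix $hH_x$ has half-width $h\sqrt{(H_x^2)_{jj}}\le h$ in coordinate $j$. If $\|x-x_0\|_\infty\le\eta$, it lies inside the cube for $h\le1/4$. So for such $x$ and $G=hH_x$,
$$W\ge\min(h,\tfrac14)\sqrt{(H_x^2)_{dd}}. \tag{6}$$

**Proof of Theorem 1.** Work on the events of Lemma 1 for $D_1$ and $D_2$, and write $N=N(x)$. At least $N\ge d+1$ weights are nonzero. The sample is almost surely in general position, so $H_x$ is nonsingular.

We have $\sum_iw_i\|H_x^{-1}(X_i-x)\|^2=d$. By Markov's inequality, $E_1=E(x,\sqrt{2d}H_x)$ carries at least half of the weight. By Cauchy–Schwarz it contains at least $N/4$ points of $D_1$. Lemma 1 now gives
$$N/16\le n|E_1|\le Cn\det H_x. \tag{7}$$
This step uses only that $N\ge C\log n$.

For $0<\theta\le1$, convexity gives $E(x,\theta\sqrt{2d}H_x)\supset x+\theta(E_1-x)$. So the bandwidth $\theta\sqrt{2d}H_x$ has $\nu\ge\theta^dN/16$. Its support has diameter at most $C\theta$, because $\|H_x\|\le\sqrt d$. Take $\theta=N^{-1/(2\beta+d)}$, so that $\nu\ge N^\kappa/16$. Since the fit reproduces $a_x$, Lemma 2 gives
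$$R^*(x)\le C\theta^{2\beta}+C/\nu\le CN^{-\kappa}.$$
The unguided smoother has $\nu\ge cn^\kappa$, and the same calculation applies. ∎

### A.3 The Trees

Suppose that $\mu(x)=\sum_j\mu_j(x_j)$, with nondecreasing components bounded by a constant. Consider a sample of size $n$, a box $A$, and a cut of $A$ into $A_1$ and $A_2$. Bars denote sample means of $Y$ and population means of $\mu$.

Let $f(a,b)=ab/\sqrt{a^2+b^2}$, with $f(0,0)=0$. The square root of the gain, and its population version, are
$$T=f\big(\sqrt{n_{A_1}},\sqrt{n_{A_2}}\big)|\bar Y_{A_1}-\bar Y_{A_2}|,\qquad T^\circ=f\big(\sqrt{n|A_1|},\sqrt{n|A_2|}\big)|\bar\mu_{A_1}-\bar\mu_{A_2}|.$$
The cut lowers $n|A|\mathrm{Var}_A\mu$, summed over cells, by $(T^\circ)^2$. The following lemma is a version of bounds in Xu, Cai and Tan (2026).

**Lemma 4.** *On the event of Lemma 1, for all boxes and cuts,*
$$\sqrt{n_A}\,|\bar Y_A-\bar\mu_A|\le C\sqrt{\log n},\qquad|T-T^\circ|\le C\sqrt{\log n}.$$

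*Proof.* By (3) and Lemma 1, $|\sum_{X_i\in A}(\mu(X_i)-\bar\mu_A)|\le C(\sqrt{n_A\log n}+\log n)$. The same sum is at most $Cn_A$, so it is at most $C\sqrt{n_A\log n}$. Adding the noise gives the first bound. The second follows because $f(a,b)\le\min(a,b)$ and $f$ is 1-Lipschitz in each argument. For an empty box we may set $\bar Y=\bar\mu$. ∎

Suppose the cut divides side $j$ of $A$, an interval $I$ of length $L_j$. Let $J$ be either piece, and let $p=|J|/|I|$. By additivity,
$$T^\circ=\sqrt{n|A|}\;\tau,\qquad\tau=\sqrt{\frac p{1-p}}\ \big|\text{mean of }\mu_j\text{ on }J-\text{mean of }\mu_j\text{ on }I\big|. \tag{8}$$
In model (1), $\tau=\frac12L_j\sqrt{p(1-p)}$ for $j\le q$, and $\tau=0$ for $q<j<d$. We call the sides $j\le q$ linear. The aspect ratio of a box is its longest linear side divided by its shortest.

Now assume (A2)–(A4) and model (1), with any $\beta>0$. Apply Lemma 1 with $a=2$ to $D_1$, $D_2$ and each subsample. All these events hold together with probability tending to one, and we work on their intersection. Within a tree, $n'$ replaces $n$ in (8), and $n_A$ counts points of the subsample. Since $\lambda/\log n\to\infty$, Lemma 4 gives the following, uniformly over trees and nodes, for large $n$.

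(a) Every cut that is made has $(T^\circ)^2\ge\lambda/2$. Its $\tau$ is at least $1-o(1)$ times the largest $\tau$ on the same feature, and on all features if $m=d$.

(b) At a leaf, every possible cut has $n'|A|\tau^2\le2\lambda$.

(c) Every node has $n|A|\ge c\lambda$, by (a) and $f(a,b)\le\min(a,b)$. Hence $n_A\asymp n|A|$.

By (a), the features $q<j<d$ are never cut, and linear sides are cut at $p=\frac12+o(1)$. Put $\delta=(\lambda/n)^{1/(q+2)}$.

**Lemma 5.** *Let $A$ be a leaf that contains a point $x$ with $x_d\le1/2$.*

*(i) Side $d$ of $A$ is $[0,v]$ for some $v>1/2$.*

*(ii) $(\bar Y_A-\mu(x))^2\le C\lambda/(n|A|)$.*

*(iii) $\min_{j\le q}L_j\le C\delta$ and $\max_{j\le q}L_j\ge c\delta$.*

*(iv) If $m=d$, the aspect ratio of $A$ is at most 3. In all cases allowed by (A4), the largest aspect ratio among the $B$ leaves containing $x_0$ is $n^{o_P(1)}$.*

*Proof.* (i) We use induction along the path to $x$. Suppose side $d$ is $[0,v]$ with $v>1/2$, and let $\bar g>0$ be the mean of $g$ on it. For a cut at $\zeta$, put $u=(\zeta-\frac12)_+/(v-\frac12)$. By (8),
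$$\tau(\zeta)=\bar g\,\sqrt{\frac\zeta{v-\zeta}}\;\Big|1-\frac{v\,u^{\beta+1}}\zeta\Big|.$$
This is increasing for $\zeta\le1/2$. For $\zeta>1/2$,
$$\frac{\tau(\zeta)}{\tau(1/2)}\ge\frac{1-2u^{\beta+1}}{\sqrt{1-u}}.$$
Since $\beta>0$, the right side exceeds 1 for some small $u$ that depends only on $\beta$. By (a), any cut made on this side has $\zeta>1/2$.

(ii) The same formula gives $\tau(1/2)\ge\bar g$. The largest $\tau$ on a linear side is $L_j/4$. By (b), $\bar g^2$ and each $L_j^2$ with $j\le q$ are at most $C\lambda/(n|A|)$. Since $g(x)=0$, the same bound holds for $(\bar\mu_A-\mu(x))^2$. Now use Lemma 4 and (c).

(iii) We have $|A|\ge\frac12\prod_{j\le q}L_j$, so (b) gives the first claim. In particular, some linear side has been cut. At the last such cut on the path, each linear side was at most three times its final length. Applying (a) to that cut gives $n(3\max_{j\le q}L_j)^{q+2}\ge c\lambda$.

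(iv) If $m=d$, a linear side is cut only if it is at least $1-o(1)$ times the longest. Each piece is then at least a third of the longest, and the bound follows by induction.

For general $m$, condition on $D_1$ and the subsamples, and follow the path to $x_0$ in one tree. By (c), it has at most $C\log n$ cuts on linear sides. Fix distinct $i,j\le q$. Among the first $r$ cuts on these two features, let $U_r$ be the number on $i$ minus the number on $j$. Keep $U_r$ constant after the last such cut. Then, uniformly in $r$,
$$\log(L_j/L_i)=U_r\log2+o(\log n).$$

Fix $\xi>0$ and suppose $U_r\ge\xi\log n$, so that $L_j\ge2L_i$. By Lemma 4, whenever the best cut on $i$ reaches the threshold, the best cut on $j$ has strictly larger gain. So if an ordering of the features leads to a cut on $i$, the ordering with $i$ and $j$ exchanged leads to a cut on $j$. At each node, a cut on $j$ is therefore at least as likely as a cut on $i$. Hence the next increment of $U$, which lies in $\{-1,0,1\}$, has nonpositive conditional mean.

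To reach $3\xi\log n$, the process must gain at least $\xi\log n$ during a stretch in which it stays at or above $\xi\log n$. By Azuma's inequality and a union bound over the start of the stretch, this has probability at most $C(\log n)\,n^{-c\xi^2}$. A union bound over pairs $(i,j)$ and the $n^{o(1)}$ trees completes the proof. ∎

### A.4 Proofs of Theorems 2 and 3

Let $\|x-x_0\|_\infty\le\eta$ and $x_d\le1/2$. Let $\rho$ be the largest aspect ratio among the leaves containing $x$. We consider only $m=d$, where $\rho\le3$, or $x=x_0$, where $\rho=n^{o_P(1)}$. Put
$$N_n=n\delta^q=n^{\frac2{q+2}+o(1)},\qquad V_x=n\det H_x.$$

By Lemma 5(iii), the linear sides of these leaves lie in $[c\delta/\rho,\,C\rho\delta]$. The squared weights of one tree sum to $1/n_A$, so convexity gives $N(x)\ge\min_An_A$. Also, $(H_x^2)_{jj}\le(C\rho\delta)^2$ for $j\le q$, and the other diagonal entries are at most 1. Hadamard's inequality and (7) give
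$$c\rho^{-q}N_n\le N(x)\le CV_x\le C\rho^qN_n. \tag{9}$$
By Lemma 5(i), (c) and Lemma 1, at least a fifth of the points in each of these leaves have $y_d\le1/4$. Since $x_d\ge3/8$,
$$(H_x^2)_{dd}\ge c. \tag{10}$$

Let $h_*=V_x^{-1/(2\beta+d)}$, which tends to zero. The set $E(x,h_*H_x)$ is a full ellipsoid, with $\nu\asymp V_x^\kappa\gg\log n$. We treat small and large $h$ separately.

If $h\le h_*$, the support of the kernel holds at most $CV_x^\kappa$ points. By (5), $R(x;hH_x)\ge cV_x^{-\kappa}$.

If $h\ge h_*$, then $\nu\ge cV_x^\kappa$, and (6) and (10) give $W\ge c_0h_*$ for a constant $c_0>0$. The bias is $\sum_i\ell_ig(X_i)$, because the fit reproduces the linear part of $\mu$. Suppose that $\frac12-x_d\le\eta c_0h_*$. By Lemmas 2 and 3, the bias is at least $(c-o(1))W^\beta\ge ch_*^\beta$.

Since $h_*^{2\beta}=V_x^{-\kappa}$, we have shown that
$$R^*(x)\ge cV_x^{-\kappa}\qquad\text{whenever}\quad0\le\tfrac12-x_d\le\eta c_0V_x^{-1/(2\beta+d)}. \tag{11}$$

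**Proof of Theorem 2.** Take $x=x_0$. By (9), both $N(x_0)$ and $V_{x_0}$ equal $n^{2/(q+2)+o_P(1)}$. Both are of exact order $N_n$ if $m=d$. By Lemma 5(ii), each tree has squared error at most $C\lambda\rho^q/N_n$, and hence so does the forest. The lower bound on $R^*(x_0)$ is (11), and the upper bound is Theorem 1. ∎

**Proof of Theorem 3.** Here $V_x\asymp N_n$, uniformly over the points considered above. By (11), $R^*\ge cN_n^{-\kappa}$ on a box of volume at least $cN_n^{-1/(2\beta+d)}$. This gives the lower bound.

For the forest, convexity reduces the problem to one tree. Let $\omega_j(A)$ be the supremum of $\tau$ over cuts on side $j$, and let $\omega(A)=\max_j\omega_j(A)$. We need two facts.

The first is
$$\mathrm{Var}_A\mu\le C\big(\omega(A)^2\log n+1/n\big); \tag{12}$$
see Klusowski (2020) for related bounds for monotone functions. Consider the point at fraction $p$ along side $j$. By monotonicity, the deviation of $\mu_j$ from its mean at that point is at most the deviation of the mean over one of the two pieces. By (8), its square is at most $\omega_j^2/\min(p,1-p)$. It is also at most 1. Integrate over $p$, using the bound 1 within $1/n$ of the ends, and sum over $j$.

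The second fact is that a cut with $\tau\ge0.9\,\omega_j$ leaves two pieces of length at least $\omega_j/20$. Let $a$ be the length of the shorter piece, and note that $\mu_j$ is 2-Lipschitz. If $4a\ge L_j$, then $\omega_j\le L_j\le4a$. Otherwise compare with the cut that leaves length $4a$ at the same end. The means over the two end pieces differ by at most $8a$, so (8) gives
$$\omega_j\ge2\tau-16a\ge1.8\,\omega_j-16a.$$
This proves the second fact.

Now let $r=(\lambda/n)^{1/(q+3)}$. On each path from the root, stop at the first node that is a leaf or has $\omega(A)<r$. These nodes partition the cube. By (a) and the second fact, their $q+1$ relevant sides have length at least $cr$. So there are at most $Cr^{-(q+1)}$ of them.

By (12), the sum of $n'|A|\mathrm{Var}_A\mu$ over those that are not leaves is at most $Cnr^2\log n$. Each later cut lowers this sum by at least $\lambda/2$. Since $nr^2/\lambda=r^{-(q+1)}$, the tree has at most $Cr^{-(q+1)}\log n$ leaves.

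By (b), (c), (12) and Lemma 4, each leaf contributes
$$|A|\mathrm{Var}_A\mu+|A|(\bar Y_A-\bar\mu_A)^2\le C\lambda\log n/n$$
to the integrated squared error. The total is at most $Cr^2\log^2n=n^{-2/(q+3)+o(1)}$. ∎

### A.5 Proof of Theorem 4

Fix $x$ with $x_d<1/2$ and $\|x-x_0\|_\infty\le\eta$, where $\eta$ comes from Lemma 3 with $\beta=0$. The constants below do not depend on $x$, although the meaning of large $n$ does.

*The first cut.* Consider one tree. Outside an event of exponentially small probability, three things hold:

- each half $\{y_d\le\frac12\}$ and $\{y_d>\frac12\}$ holds at least $n'/3$ points;
- some point has $x_d<y_d\le\frac12$;
- no cut on another feature separates the points of the two halves.

The responses in the two halves lie in $[0,q]$ and $[5q,6q]$. Separating them leaves a residual sum of squares of at most $n'q^2/4$. So any optimal division of the responses into two groups has one mean within $q$ of $[0,q]$ and the other within $q$ of $[5q,6q]$. An optimal division assigns each response to a nearest mean, so it must separate the halves. The first cut therefore does this, and $x$ goes to the left child.

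Given their number, the points in that child are independent and uniform on the left half, with $Y=X_1+\cdots+X_q$. We identify the child with the left half.

*Later cuts.* Call a box regular if its aspect ratio is at most 3 and it spans the left half in every coordinate $j>q$. For $k\ge0$, let $Q_k$ be the part of the left half where $|y_j-x_j|\le2^{-k}$ for all $j\le q$. Let $n_k$ be the number of subsample points in $Q_k$.

Consider the regular boxes that contain $x$ and whose longest linear side is in $(2^{-k-1},2^{-k}]$. Each lies in $Q_k$ and fills at least a fraction $12^{-q}$ of it. Condition on $n_k$, rescale $Q_k$ to the unit cube, and center $Y$ and multiply it by $2^k$. The result is a linear model whose $q$ slopes lie in $[1,2]$.

By Lemmas 1 and 4, with conditional probability at least $1-n_k^{-3}$, all these boxes have $|T-T^\circ|\le C\sqrt{\log n_k}$. Their largest $T^\circ$ is at least $c\sqrt{n_k}$. If $n_k$ exceeds a large constant, each such box then holds more than $k_0$ points. It is cut with $p\in[0.4,0.6]$, on a linear side at least $0.9$ times the longest. So its children are regular.

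By Chernoff's bound for $n_k$, this conclusion fails at level $k$ with probability at most $C(n2^{-kq})^{-3}$. These bounds grow geometrically in $k$. If no level up to $k$ fails, the longest linear side $L$ of the leaf containing $x$ is at most $2^{-k-1}$. Hence
$$\mathbb P(L>un^{-1/q})\le Cu^{-3q}\quad(u\ge1),\qquad\mathbb EL^2\le Cn^{-2/q}.$$
Outside the exceptional event for the first cut, the error of the tree is at most $qL$. It is always at most $6q$. This proves (i).

*The bandwidth matrix.* The mean of $\sum_{j\le q}(H_x^2)_{jj}$ is at most $q\,\mathbb EL^2$. So, for some constant $C_1$, this sum is at most $C_1n^{-2/q}$ with probability at least $3/4$. In that case Hadamard's inequality gives $n\det H_x\le C$. Also, at least half of the weight falls on points with $|y_j-x_j|\le\sqrt{2C_1}\,n^{-1/q}$ for all $j\le q$.

The expected number of points of $D_1$ that satisfy these inequalities and also $|y_d-x_d|\le c_1$ is at most $2c_1(8C_1)^{q/2}$. Choose $c_1$ so that this is at most $1/4$. Then, with probability at least $1/2$,
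$$n\det H_x\le C,\qquad(H_x^2)_{dd}\ge c_1^2/2. \tag{13}$$

*The smoother.* Fix a forest that satisfies (13), and any $h>0$. If $H_x$ is singular, the fit does not exist. If $\nu\le1$, the probability that $E$ holds the $d+1$ points needed for a fit is at most $1/3$. In both cases the first alternative in (ii) holds.

Suppose that $\nu>1$. By (13), $\nu\le Ch^d$, so $h\ge c$. Then (6) and (13) give $W\ge W_0$ for a constant $W_0>0$. Define
$$U=\{x:\|x-x_0\|_\infty<\eta,\ 0<\tfrac12-x_d<\eta W_0\}.$$
For $x\in U$, Lemma 3 gives $F\ge c$ and $|E^+|\ge c|E|$, where $E^+=E\cap\{y_d>\frac12\}$. By (4), the error of the fit is $5q\,e_1^T\hat\Sigma^{-1}\hat\psi$.

The entries of $\hat\Sigma$ and $\hat\psi$ are unbiased for those of $\Sigma$ and $\psi$, with variances at most $C/\nu$. By Chebyshev's inequality, there is a constant $\nu_0$ such that for $\nu\ge\nu_0$, with probability at least $1/2$, the fit exists and has error at least $c$.

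If $1<\nu<\nu_0$, the probability that $E$ holds exactly $d+1$ points, all in $E^+$, is
$$\binom n{d+1}|E^+|^{d+1}(1-|E|)^{n-d-1}\ge c.$$
On this event the fit exists almost surely and its error is $5q$. This proves (ii). ∎

### A.6 Proof of Theorem 5

Write $\mu^\dagger=\sum_ja_j\hat\mu_{h_j}(x_0)$. The least squares weights $a_j$ do not depend on $h$. They satisfy $\sum_ja_j=1$ and $\sum_ja_j\alpha_j^k=0$ for $k=2,\dots,t$. Also, $a_j=P(\alpha_j)$ for some $P$ in the span of $1,u^2,\dots,u^t$. We first show that
$$\sum_ja_j\alpha_j^\beta\ne0. \tag{14}$$

By Descartes' rule, a nonzero combination of $r+1$ distinct real powers has at most $r$ positive zeros, counted with multiplicity. So $P$ changes sign at $r\le t-1$ points of $(0,\infty)$. Choose $r+1$ of the $t$ powers $u^2,\dots,u^t,u^\beta$, and let $Q$ be a nonzero combination of them that vanishes at those points. Its zeros there are simple, and it has no other positive zeros. Thus $PQ$ has constant sign, and $Q(\alpha_j)\neq0$ whenever $a_j\neq0$. Hence $\sum_ja_jQ(\alpha_j)\ne0$, which forces (14).

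At $x_0$ we have $(H_{x_0}^2)_{jj}\le1/4$ for every $j$, so all the ellipsoids lie in the cube. Let $w^2=(H_{x_0}^2)_{dd}$, which is at least $c$ by (10). By spherical symmetry,
$$F(x_0,h_jH_{x_0})=c_\beta(h_jw)^\beta,\qquad c_\beta=\frac{\int K(u)(u_1)_+^\beta\,du}{\int K(u)\,du}>0.$$
Write $V=V_{x_0}$. By (9), $V=n^{2/(q+2)+o_P(1)}$. Fix $\xi>0$ and consider the event
$$Vh^{2\beta+d}\ge n^\xi. \tag{15}$$

On this event each of the $b$ fits has $\nu\asymp Vh^d\ge n^\xi$. By Lemma 2, the conditional bias of $\mu^\dagger$ is
$$(hw)^\beta\Big(c_\beta\sum_ja_j\alpha_j^\beta+o(1)\Big).$$
By (14), this is at least $ch^\beta$ in absolute value. Lemma 2 also gives $\sum_i\tilde\ell_i^2\le C/(Vh^d)\le Cn^{-\xi}h^{2\beta}$. So the standard deviation of $\mu^\dagger$ and the length of $C_n$ are both negligible compared with the bias. By Chebyshev's inequality, the probability that (15) holds and $C_n$ covers $\mu(x_0)$ tends to zero.

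Under the condition in (i), the event (15) has probability tending to one when $\xi$ is small enough. This proves (i).

If (15) fails, then $h\le(n^\xi/V)^{1/(2\beta+d)}$. By Lemma 1, at most $CV^\kappa n^\xi$ of the weights $\tilde\ell_i$ are nonzero. They sum to one, so the length of $C_n$ is at least
$$cV^{-\kappa/2}n^{-\xi/2}=n^{-\frac\kappa{q+2}-\frac\xi2+o_P(1)}.$$
Together with the coverage bound on the event (15), this proves (ii). ∎
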